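# Risk Consistency of Inverse Multiobjective Optimization without Strong Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse multiobjective optimization fits a decision making problem with $p$ objectives to $N$ observed decisions, replacing the efficient set by the solutions of $K$ weighted-sum problems. Existing consistency guarantees for this method need every objective to be strongly convex, and their conclusion can fail for linear programs. We show that weighting the exponentials of the objectives gives an almost surely risk consistent estimator for all linear, convex quadratically constrained and convex analytic problems. Neither continuity in the parameter nor bounded noise is needed. For semialgebraic families of possibly degenerate convex quadratic programs, a new weight grid gives excess risk $O(N^{-1/2}+K^{-1/(p-1)})$, and neither exponent can be improved for this estimator. For linear programs, a proximal correction of the weights removes the second term at a finite $K$. For second-order cone programs, no rule that samples the efficient frontier in objective space is consistent in general.

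*Key words:* inverse optimization; multiobjective optimization; risk consistency; scalarization; error bounds

## 1. Introduction

Investors, planners and customers often face the same restrictions but weigh their goals differently. Their decisions then spread over the efficient set of a multiobjective problem. Dong and Zeng (2018) proposed to learn that problem by minimizing the mean squared distance from the observed decisions to its efficient set. Since this set has no explicit description, they substitute the solutions of finitely many weighted-sum problems.

Their main guarantee, Theorem 3 of that paper, says that the risk of this estimator converges in probability to the best achievable risk as the numbers of observations and weights grow. It assumes a compact convex parameter set, jointly continuous problem functions, uniformly bounded convex feasible sets, bounded observations, and strong convexity of every objective. The last hypothesis excludes any problem with a linear objective, including the linear program and the mean–variance model in their experiments.

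This hypothesis cannot simply be deleted. For $\theta\in[1/2,1]$, consider

$$
\min\ \{x_1,\ x_2\}\qquad\text{s.t.}\qquad x_1+\sqrt2\,x_2\ge\theta,\quad 0\le x_1,x_2\le 2 .
$$

The efficient set is the segment from $(\theta,0)$ to $(0,\theta/\sqrt2)$. Suppose every observation equals $y=(1/2,\,1/(2\sqrt2))$, which is efficient for $\theta=1$. For any rational weight, the weighted-sum solution nearest to $y$ is an endpoint of the segment. The squared distances from $y$ to the endpoints are

$$
(\theta-\tfrac12)^2+\tfrac18\qquad\text{and}\qquad\tfrac12(\theta-\tfrac12)^2+\tfrac14 .
$$

The estimator therefore returns $\theta=1/2$, however many observations and rational weights are used. Its risk is $1/12$, while the true parameter has risk zero.

In this paper we repair the estimator and determine how far the repair extends.

### 1.1. Literature Review

Related work falls into three groups.

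The first studies statistical guarantees for inverse optimization. Aswani et al. (2018) proved risk consistency for a single objective, and Ahmadi et al. (2026) and Fatemi et al. (2026) give recent single-objective bounds. For several objectives, the model of Dong and Zeng (2018) was connected to clustering and manifold learning (Dong and Zeng 2020), made distributionally robust (Dong and Zeng 2021), and adapted to online data (Dong et al. 2020). These guarantees retain strong convexity. Gebken and Peitz (2021) instead fit first-order optimality conditions. We know of no earlier risk consistency theorem for sampled scalarizations that covers linear or degenerate quadratic objectives.

The second studies scalarizations. Arrow et al. (1953) showed that positive weights reach a dense subset of the frontier of a convex problem. Klemenc and Scagliotti (2026) show that almost every weight yields a single objective vector, which explains why flat faces are missed. Exponential scalarizations appear in Athan and Papalambros (1996) and Lin et al. (2024). For polytopes, Kubo et al. (2026) prove that the optimal objective vector of such a scalarization is unique, and Lipschitz for weights bounded away from zero. We need approximation in decision space, uniformly up to the boundary of the simplex.

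The third supplies stability tools. Lemma 2 is essentially the lower semicontinuity theorem for weakly analytic systems of Bank et al. (1982). Lemma 4 is a constrained, nonlinear relative of the scale-free bounds for weighted least squares of Stewart (1989) and Todd (1990). Its proof separates scales at a gap, as in Vavasis and Ye (1996), and uses the error bound of Hoffman (1952).

### 1.2. Contributions

(i) *Consistency without strong convexity.* The original estimator is almost surely risk consistent as soon as one objective is strictly convex. Its exponential version is so for a class containing all linear, convex quadratically constrained and convex analytic problems (Theorem 1). The parameter set is arbitrary, and the observations need only a second moment.

(ii) *Rates without curvature.* The excess risk decays polynomially for analytic problems. It is $O(N^{-1/2}+K^{-1/(p-1)})$ for degenerate quadratic programs, and $O(N^{-1/2})$ at a finite $K$ for linear programs (Theorem 2). The order $K^{-1/(p-1)}$ is what the analysis of Dong and Zeng (2018) gives under strong convexity.

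(iii) *Limits of weight sampling.* Every objective-space sampling rule is inconsistent on some second-order cone program (Theorem 4). No choice of weights improves the exponent $1/(p-1)$ for our estimators (Theorem 5).

### 1.3. Organization

Section 2 defines the problem classes and the estimators. Section 3 proves consistency and rates. Section 4 treats identifiability and the negative results, and Section 5 concludes. Proofs of lemmas are in the Appendix.

### 1.4. Notation

The norm $\|\cdot\|$ is Euclidean, $[p]=\{1,\dots,p\}$, and $\operatorname{ri}$ denotes relative interior. The unit simplex in $\mathbb R^p$ is $\mathscr W_p$, and $\mathscr W_p^+$ is its subset of positive vectors. Inequalities, exponentials and the product $a\odot b$ act componentwise. We write $w\propto a$ for $w=a/\sum_l a_l$.

## 2. Inference through Sampled Scalarizations

### 2.1. Decision Making Problems without Strong Convexity

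For $\theta$ in a nonempty set $\Theta$ and $p\ge2$, the decision making problem is

$$
\min\ \{f_1(x,\theta),\dots,f_p(x,\theta)\}\qquad\text{s.t.}\qquad x\in X(\theta)=\{x\in\mathbb R^n:g(x,\theta)\le0\},\tag{DMP}
$$

where $g$ has finitely many components. A feasible $x$ is *efficient* if no feasible $x'$ has $f(x',\theta)\le f(x,\theta)$ and $f(x',\theta)\ne f(x,\theta)$. The efficient set is $X_E(\theta)$. For $w\in\mathscr W_p$, put

$$
S(w,\theta)=\arg\min_{x\in X(\theta)}w^Tf(x,\theta).
$$

If $w\in\mathscr W_p^+$, then $S(w,\theta)\subseteq X_E(\theta)$.

**Assumption 1.** For each $\theta$, the components of $f(\cdot,\theta)$ and $g(\cdot,\theta)$ are finite convex functions on $\mathbb R^n$, and $X(\theta)$ is a nonempty subset of $\{\|x\|\le B\}$. The observations $y_1,y_2,\dots$ are independent copies of a vector $y$ with $\mathbb E\|y\|^2<\infty$.

This assumption is in force throughout. Following Bank et al. (1982), call a convex function *weakly analytic* if, whenever it is constant on a nondegenerate segment, it is constant on the line through that segment.

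**Definition 1.** At a given $\theta$, DMP is

- *regular* if some objective is strictly convex, or if every component of $f$ and $g$ is a maximum of finitely many weakly analytic convex functions;
- *analytic* if every component of $f$ and $g$ is a maximum of finitely many real-analytic convex functions on $\mathbb R^n$;
- *of quadratic type* if $g$ is affine and $f_l(x)=\phi_l(A_lx)+\eta_l(x)$ for each $l$. Here $A_l$ is any matrix, $\phi_l$ is $C^2$ with positive definite Hessian, and $\eta_l$ is a maximum of finitely many affine functions;
- *polyhedral* if it is of quadratic type with all $A_l=0$.

Analytic problems are regular, by the identity theorem on lines. So are problems of quadratic type. Indeed, if $\phi_l(A_lx)+c^Tx$ is constant on a segment with direction $v$, then $A_lv=0$ and $c^Tv=0$. Every problem with convex quadratic objectives and linear constraints is of quadratic type, whatever the ranks of the Hessians.

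### 2.2. Exponential Scalarization and Proximal Weights

We omit $\theta$ when it is fixed. For $w\in\mathscr W_p^+$, let

$$
Z(w)=\arg\min_{x\in X}\sum_{l\in[p]}w_l\,e^{f_l(x)} .
$$

This is the weighted-sum problem for the objectives $e^{f_l}$, which have the same efficient set as the $f_l$. They need not be strictly convex in $x$, so the theorem of Dong and Zeng does not apply to them either.

**Lemma 1.**

(a) There is a continuous map $z:\mathscr W_p^+\to f(X)$ such that $f=z(w)$ on $Z(w)$ and $Z(w)=\{x\in X:f(x)\le z(w)\}$.

(b) With $u(w)\propto w\odot e^{z(w)}$, we have $Z(w)\subseteq S(u(w))\subseteq X_E$.

(c) If $x^*\in X_E$, then $f(x^*)$ lies in the closure of $z(\mathscr W_p^+)$.

We call $u(w)$ the *proximal weight*, because it maximizes $\min_{x\in X}u^Tf(x)-\mathrm{KL}(u\,\|\,w)$ over $u\in\mathscr W_p$.

### 2.3. Loss Functions and Estimators

The loss, the risk and the empirical risk are

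$$
l(y,\theta)=\operatorname{dist}(y,X_E(\theta))^2,\qquad M(\theta)=\mathbb E\,l(y,\theta),\qquad M^N(\theta)=\frac1N\sum_{i\in[N]}l(y_i,\theta).
$$

Let $\mathcal W_K\subset\mathscr W_p^+$ consist of $K$ weights, where $K$ runs through an infinite set of integers. Its *fill distance* is $h_K=\max_{w\in\mathscr W_p}\operatorname{dist}(w,\mathcal W_K)$. Table 1 lists three subsets $A_K(\theta)$ of $X_E(\theta)$.

**Table 1.** The three estimators.

| Estimator | Sampled set $A_K(\theta)$ |
|---|---|
| Weighted-sum (Dong and Zeng 2018) | $\bigcup_{w\in\mathcal W_K}S(w,\theta)$ |
| Exponential | $\bigcup_{w\in\mathcal W_K}Z(w,\theta)$ |
| Proximal | $\bigcup_{w\in\mathcal W_K}S(u(w,\theta),\theta)$ |

In each case, set $M_K^N(\theta)=\frac1N\sum_i\operatorname{dist}(y_i,A_K(\theta))^2$. The estimator $\hat\theta_K^N$ is any parameter with

$$
M_K^N(\hat\theta_K^N)\le\inf_\Theta M_K^N+1/N .
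$$

The *sampling error* is

$$
\delta_K(\theta)=\sup_{x\in X_E(\theta)}\operatorname{dist}(x,A_K(\theta)).
$$

**Remark 1.** (i) When a solution set is not a singleton, each observation is matched to its own nearest point in it. Under strong convexity, the first row is exactly the model IMOP-EMP-WS of Dong and Zeng. (ii) For fixed $\theta$, each version of $M_K^N(\theta)$ is evaluated by $K$ convex scalarized problems and $NK$ projections onto convex sets.

## 3. Estimators' Risk Consistency and Convergence Rates

### 3.1. Convergence of the Empirical Risks and the Sampled Sets

Without strong convexity, $M$ may be discontinuous and $\delta_K$ need not vanish uniformly on $\Theta$. We avoid both difficulties by a one-sided comparison. Define

$$
\tilde l(y,\theta)=l(y,\theta)-\|y\|^2=\inf_{x\in X_E(\theta)}\big(\|x\|^2-2y^Tx\big),
$$

$$
\Delta_N=\sup_{\theta\in\Theta}\Big|\frac1N\sum_{i\in[N]}\tilde l(y_i,\theta)-\mathbb E\,\tilde l(y,\theta)\Big| .
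$$

The functions $\tilde l(\cdot,\theta)$ are $2B$-Lipschitz and bounded in absolute value by $B^2+2B\|y\|$. Hence they have a countable subfamily that is dense for locally uniform convergence, and $\Delta_N$ is measurable.

**Proposition 1 (Oracle inequality).** Suppose $\emptyset\ne A_K(\theta)\subseteq X_E(\theta)$ for all $\theta$. Then, for every $\theta\in\Theta$,

$$
M(\hat\theta_K^N)-M(\theta)\le2\Delta_N+2\Big(B+\frac1N\sum_{i\in[N]}\|y_i\|\Big)\delta_K(\theta)+\frac1N.\tag{1}
$$

Moreover, $\Delta_N\to0$ almost surely.

*Proof.* The terms $\|y\|^2$ cancel in differences of risks, so

$$
M(\hat\theta_K^N)-M(\theta)\le2\Delta_N+M^N(\hat\theta_K^N)-M^N(\theta).
$$

The inclusion $A_K\subseteq X_E$ gives

$$
M^N(\hat\theta_K^N)\le M_K^N(\hat\theta_K^N)\le M_K^N(\theta)+1/N .
$$

The distances from $y_i$ to $A_K(\theta)$ and to $X_E(\theta)$ differ by at most $\delta_K(\theta)$, and each is at most $B+\|y_i\|$. Their squares thus differ by at most $2(B+\|y_i\|)\delta_K(\theta)$. This proves (1).

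By the Lipschitz property, $\Delta_N$ is at most $2B$ times the 1-Wasserstein distance between the empirical and true laws. Almost surely, the empirical laws converge weakly and their first moments converge. That distance therefore tends to zero (Villani 2009, Theorem 6.9). ∎

The sampling error is thus needed only at the comparison parameter. To control it, we pass from objective space to decision space. Write $\Gamma(z)=\{x\in X:f(x)\le z\}$.

**Lemma 2.** Suppose DMP is regular at $\theta$. For each $x^*\in X_E$ and $\epsilon>0$, there is $\gamma>0$ such that $\operatorname{dist}(x^*,\Gamma(z))<\epsilon$ whenever $z\in f(X)$ and $\|z-f(x^*)\|<\gamma$.

**Proposition 2 (Convergence of the sampled sets).** Let $h_K\to0$. If DMP is regular at $\theta$, then $\delta_K(\theta)\to0$ for the exponential and proximal estimators. If some objective is strictly convex at $\theta$, the same holds for the weighted-sum estimator.

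*Proof.* Fix $\epsilon>0$ and a finite $\epsilon$-net $x^1,\dots,x^J\in X_E$ of the bounded set $X_E$. Let $\gamma_j$ be given by Lemma 2 for $x^j$, and put

$$
O_j=\{w\in\mathscr W_p^+:\|z(w)-f(x^j)\|<\gamma_j\}.
$$

By Lemma 1, $O_j$ is nonempty and relatively open, and $Z(w)=\Gamma(z(w))$. Therefore:

$$
\text{each }x\in X_E\text{ has an index }j\text{ with }\operatorname{dist}(x,Z(w))\le2\epsilon\text{ for all }w\in O_j.\tag{2}
$$

When $h_K$ is small, $\mathcal W_K$ meets every $O_j$, so $\delta_K\le2\epsilon$ for the exponential estimator. The proximal sampled set is larger, so the bound holds for it too.

Now let some objective be strictly convex. For $u\in\mathscr W_p^+$, the set $S(u)$ is a single point, which is continuous in $u$ by compactness. Also $Z(w)=S(u(w))$. Hence the sets $\{u\in\mathscr W_p^+:\|S(u)-x^j\|<\epsilon\}$ are nonempty and relatively open, and the same argument applies. ∎

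### 3.2. Risk Consistency of the Estimators

**Theorem 1 (Risk consistency).** Suppose Assumption 1 holds and $h_K\to0$. With probability one,

$$
M(\hat\theta_K^N)\longrightarrow\inf_{\theta\in\Theta}M(\theta)\qquad\text{as }\min\{N,K\}\to\infty
$$

in each of the following cases:

(a) for the weighted-sum estimator, if at each $\theta$ some objective is strictly convex;

(b) for the exponential and proximal estimators, if DMP is regular at each $\theta$.

The condition in (a) or (b) is needed only along one minimizing sequence of $M$.

*Proof.* Work on the event where $\Delta_N\to0$ and $\frac1N\sum_i\|y_i\|\to\mathbb E\|y\|$. For each $\theta$ in the minimizing sequence, Propositions 1 and 2 give $\limsup M(\hat\theta_K^N)\le M(\theta)$. Take the infimum over that sequence. ∎

**Remark 2.** (i) If all objectives are strictly convex, then $S(w,\theta)\subseteq X_E(\theta)$ also for boundary weights, and the proof of (a) allows them. So (a) contains Theorem 3 of Dong and Zeng (2018). (ii) The example in Section 1 shows that (b) is false for the weighted-sum estimator. (iii) Taking $A_K=X_E$ in Proposition 1 shows that minimizing $M^N$ itself is risk consistent under Assumption 1 alone.

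### 3.3. Convergence Rates

A parametric rate in $N$ requires some restriction on how DMP depends on $\theta$.

**Assumption 2.** $\Theta\subseteq\mathbb R^d$, and the set $\{(\theta,x,f(x,\theta)):\theta\in\Theta,\ x\in X(\theta)\}$ is definable in an o-minimal expansion of the real field.

This holds if $\Theta$, $f$ and $g$ are semialgebraic. It also holds if $\Theta$ is compact and semialgebraic and the problem functions are finite maxima of jointly real-analytic functions.

**Lemma 3.** Under Assumption 2, $\mathbb E\Delta_N\le CB\big(B+\sqrt{\mathbb E\|y\|^2}\big)N^{-1/2}$, where $C$ depends only on the parametrized problem.

We next bound $\delta_K(\theta)$. Constants in Propositions 3–5 depend on the problem at $\theta$, but not on $K$ or the law of $y$.

**Proposition 3 (Analytic problems).** If DMP is analytic at $\theta$, there are $C,\alpha>0$ such that $\delta_K(\theta)\le Ch_K^\alpha$ for the exponential and proximal estimators.

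*Proof.* For $0<h\le2$, define

$$
\omega(h)=\sup_{x\in X_E}\ \inf_{w\in\mathscr W_p^+}\ \sup\{\operatorname{dist}(x,Z(w')):w'\in\mathscr W_p^+,\ \|w'-w\|\le h\}.
$$

Then $\delta_K\le\omega(h_K)\le2B$, and (2) shows that $\omega(h)\to0$ as $h\downarrow0$.

Since $X$ and $f(X)$ are compact, the definition of $\omega$ uses analytic functions, including the exponential, only on compact boxes. So $\omega$ is definable in the structure $\mathbb R_{\rm an}$. A function definable there is, near $0^+$, either zero or asymptotic to a multiple of a rational power of $h$ (van den Dries and Miller 1996). Hence $\omega(h)\le Ch^\alpha$ for some $\alpha>0$. ∎

For degenerate quadratic programs, solutions depend on ratios between small weights, which an even grid resolves poorly. We therefore compare weights by

$$
\rho(w,w')=\max\Big\{\Big|\frac{w_j}{w_l}-\frac{w'_j}{w'_l}\Big|:\ j,l\in[p],\ w_j\le w_l\Big\}.
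$$

**Definition 2 (Ratio grid).** $\mathcal G_m$ is the set of $w\in\mathscr W_p^+$ for which some permutation $\pi$ satisfies $w_{\pi(i+1)}/w_{\pi(i)}\in\{1/m,2/m,\dots,1\}$ for all $i<p$.

The grid has $K\le p!\,m^{p-1}$ elements. Given $w\in\mathscr W_p^+$, sort its entries decreasingly and round each successive ratio up to a multiple of $1/m$. Ratios equal to one are unchanged. Every other ratio $w_j/w_l\le1$ is a product of at most $p-1$ successive ratios in $(0,1]$. The resulting $w'\in\mathcal G_m$ thus satisfies

$$
\rho(w,w')\le(p-1)/m.\tag{3}
$$

In particular, the fill distance of $\mathcal G_m$ is $O(1/m)$.

The next lemma is the key estimate. Its constant does not deteriorate as weights approach zero.

**Lemma 4 (Scale-free stability).** Let $Q\subset\mathbb R^{n_1}\times\dots\times\mathbb R^{n_p}$ be a nonempty polytope. Let each $\psi_l:\mathbb R^{n_l}\to\mathbb R$ be $C^2$ with positive definite Hessian, and let $q(w)$ minimize $\sum_lw_l\psi_l(q_l)$ over $Q$. There is $C$ such that

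$$
\|q(w)-q(w')\|\le C\rho(w,w')\qquad\text{for all }w,w'\in\mathscr W_p^+ .
$$

We also use Hoffman's (1952) bound: for each matrix $A$ there is $H$ such that $\operatorname{dist}(x,\{x':Ax'\le b\})\le H\|(Ax-b)_+\|$ whenever the system is feasible.

**Proposition 4 (Problems of quadratic type).** If DMP is of quadratic type at $\theta$ and $\mathcal W_K=\mathcal G_m$, then $\delta_K(\theta)\le CK^{-1/(p-1)}$ for the exponential and proximal estimators.

*Proof.* Let $T=\max_l\max_X\eta_l$, and define a polytope and a linear map by

$$
\tilde X=\{(x,t)\in X\times\mathbb R^p:\eta_l(x)\le t_l\le T\ \text{for all }l\},\qquad\Pi(x,t)=\big((A_lx,t_l)\big)_{l\in[p]} .
$$

Put $Q=\Pi\tilde X$ and $\psi_l(a,t)=e^{\phi_l(a)+t}$. The Hessian form of $\psi_l$ in direction $(b,s)$ is

$$
\psi_l\cdot\big[b^T\nabla^2\phi_l\,b+(\nabla\phi_l^Tb+s)^2\big],
$$

which is positive for $(b,s)\ne0$. So Lemma 4 applies.

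On $\tilde X$ we have $\sum_lw_l\psi_l(A_lx,t_l)\ge\sum_lw_le^{f_l(x)}$, with equality exactly when $t_l=\eta_l(x)$ for all $l$. Hence $Z(w)$ is the projection of $\tilde X\cap\Pi^{-1}(q(w))$ onto the $x$-space. By Hoffman's bound and Lemma 4, every point of $Z(w)$ lies within $C'\rho(w,w')$ of $Z(w')$.

By (3), every point of $\bigcup_{w\in\mathscr W_p^+}Z(w)$ is then within $C'(p-1)/m$ of $A_K$. This union is dense in $X_E$ by (2). Finally, $1/m\le(p!/K)^{1/(p-1)}$. ∎

**Remark 3.** An even grid does not achieve this order when $p\ge3$. On $[0,1]^{p-1}$, take

$$
f_1=x_1^2,\qquad f_l=(x_{l-1}-1)^2+x_l^2\quad(1<l<p),\qquad f_p=(x_{p-1}-1)^2 .
$$

The origin is the lexicographic minimizer, so it is efficient. The point $S(u)$ has coordinates $u_{l+1}/(u_l+u_{l+1})$. If all entries of $w$ are positive multiples of $1/m$, then $u=u(w)$ satisfies $u_p/u_1\ge e^{-2}/m$. Some coordinate of $S(u)$ is therefore at least $\frac12(e^{-2}/m)^{1/(p-1)}$. So $\delta_K$ is at least of order $K^{-1/(p-1)^2}$.

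**Proposition 5 (Polyhedral problems).** If DMP is polyhedral at $\theta$, there is $h_0>0$ such that the proximal estimator has $A_K(\theta)=X_E(\theta)$ whenever $h_K\le h_0$.

*Proof.* The set $U=f(X)+\mathbb R^p_+$ is a polyhedron. For $u\in\mathscr W_p^+$, let $F(u)$ be the face of $U$ on which $u^Tz$ is minimal. Then $S(u)=\{x\in X:f(x)\in F(u)\}$.

For each face $G$ whose relative interior meets $f(X_E)$, choose $z_G$ in that intersection. Choose $\gamma_G>0$ smaller than the distance from $z_G$ to every face that does not contain it. By Lemma 1, the set

$$
O_G=\{w\in\mathscr W_p^+:\|z(w)-z_G\|<\gamma_G\}
$$

is nonempty and relatively open.

For $w\in O_G$, the face $F(u(w))$ contains $z(w)$, so it contains $z_G$. Since $z_G\in\operatorname{ri}G$, it contains all of $G$. Every point of $f(X_E)$ lies in one of these faces $G$. Hence $A_K=X_E$ once $\mathcal W_K$ meets the finitely many sets $O_G$, which holds for small $h_K$. ∎

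**Theorem 2 (Excess risk).** Suppose Assumptions 1 and 2 hold. There is $C_0$, depending only on the parametrized problem and $\mathbb E\|y\|^2$, such that each estimator in Table 1 satisfies

$$
\mathbb E\,M(\hat\theta_K^N)\le M(\theta)+C_0\big(N^{-1/2}+\delta_K(\theta)\big)\qquad\text{for all }\theta,\ N,\ K.
$$

In particular, if $\theta^*$ minimizes $M$, then $\mathbb E\,M(\hat\theta_K^N)-M(\theta^*)$ is

(a) $O(N^{-1/2}+h_K^\alpha)$ for some $\alpha>0$, for the exponential and proximal estimators, if DMP is analytic at $\theta^*$;

(b) $O(N^{-1/2}+K^{-1/(p-1)})$ for the same estimators on the ratio grid, if DMP is of quadratic type at $\theta^*$;

(c) $O(N^{-1/2})$ for the proximal estimator with any weights satisfying $h_K\le h_0$, if DMP is polyhedral at $\theta^*$.

Outer expectation is meant if $M(\hat\theta_K^N)$ is not measurable.

*Proof.* Take expectations in (1), and apply Lemma 3 and Propositions 3–5. ∎

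The term in $N$ does not involve $K$, so the two may grow at unrelated speeds. By comparison, the generalization bound of Dong and Zeng (2018, Theorem 4) is of order $K/\sqrt N$.

## 4. Identifiability and the Limits of Weight Sampling

### 4.1. Estimation Consistency under Identifiability

Let $X_W(\theta)$ be the set of weakly efficient points, namely the feasible points that no feasible point improves strictly in every objective.

**Theorem 3 (Estimation consistency).** Let $\Theta\subset\mathbb R^d$ be compact, $f$ jointly continuous, and $X(\cdot)$ a continuous set-valued map. Suppose that $y\in X_E(\theta_0)$ almost surely, that DMP is regular at $\theta_0$, and that

$$
\mathbb P(y\notin X_W(\theta))>0\qquad\text{for all }\theta\ne\theta_0 .
$$

If $h_K\to0$, the exponential and proximal estimators converge to $\theta_0$ almost surely as $\min\{N,K\}\to\infty$.

*Proof.* Since $M(\theta_0)=0$, Theorem 1 gives $M(\hat\theta_K^N)\to0$ almost surely. On that event, let $\theta^k\to\bar\theta$ be a convergent sequence of estimates with $\min\{N,K\}\to\infty$.

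The graph of $X_W$ is closed. Indeed, a limit of feasible points is feasible, and a strict improvement at the limit parameter persists at nearby parameters by continuity. Therefore

$$
\liminf_k l(y,\theta^k)\ge\operatorname{dist}(y,X_W(\bar\theta))^2 .
$$

Fatou's lemma gives $y\in X_W(\bar\theta)$ almost surely, so $\bar\theta=\theta_0$. Compactness of $\Theta$ completes the proof. ∎

For strictly convex objectives and observations with support $X_E(\theta_0)$, the displayed hypothesis is the identifiability condition of Dong and Zeng (2018). It also holds in the example of Section 1, where both new estimators converge to $\theta_0=1$.

### 4.2. Inconsistency for Second-Order Cone Programs

An *objective-space sampling rule* assigns to each $K$ and each attainable set $Y=f(X(\theta),\theta)$ a nonempty set $R_K(Y)$. This set is a finite union of convex sets of nondominated points of $Y$. The rule then uses

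$$
A_K(\theta)=\{x\in X(\theta):f(x,\theta)\in R_K(Y)\}.
$$

All three estimators are of this form. The definition also permits scalarizations chosen adaptively from $Y$.

**Theorem 4 (Failure without regularity).** For every objective-space sampling rule, there is a family of second-order cone programs with two linear objectives, satisfying Assumptions 1 and 2, and a law of noise-free observations, such that $\min_\Theta M=0$ but $M(\hat\theta_K^N)\to1/8$ almost surely.

*Proof.* We adapt the classical example of a cone whose apex lies above the rim of its base. Let $\mathcal C$ be the part of the unit circle in $\mathbb R^2_+$. For $a\in\mathcal C$ and $\theta\in[0,1/2]$, take $x=(v,s)\in\mathbb R^2\times\mathbb R$, $f(x)=-v$, and

$$
X(\theta)=\{(v,s):\ \|v-(s-\theta)a\|\le1-(s-\theta),\ \ s\ge\theta\}.
$$

Feasibility means that $v=\sigma a+(1-\sigma)b$ with $\sigma=s-\theta\in[0,1]$ and $\|b\|\le1$. So $Y$ is the unit disc for all $a$ and $\theta$. Moreover, $\|v\|=1$ forces $\sigma=0$ or $v=a$. Hence

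$$
X_E(\theta)=(\mathcal C\times\{\theta\})\cup(\{a\}\times[\theta,\theta+1]).
$$

A nonempty convex subset of a circular arc is a point, so $\bigcup_KR_K(Y)$ is countable. Choose $a\in\mathcal C$ with $-a$ outside this union. Then $A_K(\theta)=\mathcal C_K\times\{\theta\}$, where $\mathcal C_K$ does not depend on $\theta$.

Let $y=(a,\zeta)$, with $\zeta$ uniform on $\{0,1\}$. Then $y\in X_E(0)$ and $M(\theta)=\theta^2/2$. On the other hand,

$$
M_K^N(\theta)=\operatorname{dist}(a,\mathcal C_K)^2+\frac1N\sum_{i\in[N]}(\zeta_i-\theta)^2 .
$$

Thus $\hat\theta_K^N\to1/2$ almost surely, uniformly in $K$, and its risk tends to $1/8$. ∎

### 4.3. Sharpness of the Rates

**Theorem 5 (Lower bound in $K$).** For each $p\ge2$ there is $c>0$ with the following property. For every sequence of weight sets $\mathcal W_K$, there is a family of quadratic type with $\Theta=\{0,1\}$ such that, for infinitely many $K$, some law supported in $\{\|y\|\le2\}$ gives

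$$
M(\hat\theta_K^N)-\min_\Theta M\ge cK^{-1/(p-1)}
$$

for the exponential and proximal estimators and all large $N$.

*Proof.* For a small $c_1=c_1(p)>0$, the points within $c_1K^{-1/(p-1)}$ of $\mathcal W_K$ fill at most half the volume of $\mathscr W_p$. By Fatou's lemma, some $w^\circ\in\mathscr W_p^+$ lies outside this neighborhood for infinitely many $K$.

Choose $a\in\mathscr W_p^+$ with $w^\circ\propto a\odot e^{2a}$. To do so, solve $a_le^{2a_l}=sw_l^\circ$ for each $l$ and adjust $s>0$ by continuity until $\sum_la_l=1$. With $e_l$ the coordinate vectors and $x=(v,t)\in\mathbb R^p\times\mathbb R$, set

$$
f_l(x)=\|v-e_l\|^2+t^2,\qquad X(0)=\{\|v-a\|_\infty\le t\le1\},\qquad X(1)=\{(a,-2)\}.
$$

The objectives are strictly convex, so the two estimators coincide.

Let $(v,t)=Z(w,0)$ and $u=u(w,0)$. This point minimizes $\|v-u\|^2+t^2$ over $X(0)$. Its optimality condition, tested at the feasible point $(u,\|u-a\|_\infty)$, gives

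$$
\|v-u\|^2+t^2\le t\|u-a\|_\infty\le t(\|v-u\|+t).
$$

Hence $\|v-u\|\le t$ and $\|u-a\|_\infty\le2t$.

The definition of $u(w)$ gives $w\propto u\odot e^{2v}$. This is a Lipschitz function of $(u,v)\in\mathscr W_p\times[-1,2]^p$, and it equals $w^\circ$ at $(a,a)$. So $\|w-w^\circ\|\le Lt$ for some $L=L(p)$.

For the chosen values of $K$, every point of $A_K(0)$ therefore has $t\ge3\epsilon$, where $\epsilon=c_1K^{-1/(p-1)}/(3L)$. In particular $\epsilon\le1/3$. Let $y=(a,\epsilon-1)$ with probability one. The point $(a,0)=S(a,0)$ is efficient and $t\ge0$ on $X(0)$. Thus

$$
M(0)=(1-\epsilon)^2,\qquad M(1)=M_K^N(1)=(1+\epsilon)^2,\qquad M_K^N(0)\ge(1+2\epsilon)^2 .
$$

For $N>1/(2\epsilon)$ the estimator selects $\theta=1$, with excess risk $4\epsilon$. ∎

**Remark 4.** The order $N^{-1/2}$ cannot be improved by any estimator, by the usual two-point argument. Take $\Theta=\{-1,1\}$, $X(\theta)=\{\theta\}$ and $y\in\{-1,1\}$ with mean $\pm\epsilon$. Choosing the wrong sign costs $4\epsilon$. For $\epsilon=1/(2\sqrt N)$, the two sample laws have bounded Kullback–Leibler divergence, so every estimator errs with probability bounded away from zero under one of them.

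## 5. Conclusions

Risk consistency in inverse multiobjective optimization does not need strong convexity. After an exponential transformation of the objectives, weight sampling works for all regular convex problems. Degenerate quadratic programs attain the same order in $K$ as strongly convex problems, and linear programs are represented exactly by finitely many proximal weights. Some regularity is necessary, as second-order cone programs show.

The constants in our bounds on $\delta_K$ depend on the conditioning of the best-fitting problem, and the exponent $\alpha$ for analytic problems is not explicit. The minimization over $\theta$ remains nonconvex, and we have not addressed its complexity.

## Appendix A. Omitted Proofs

### A.1. Proof of Lemma 1

The set $U=f(X)+\mathbb R^p_+$ is closed and convex. The function $\Psi_w(z)=\sum_lw_le^{z_l}$ is strictly convex and strictly increasing in each coordinate. It therefore has a unique minimizer $z(w)$ on $U$, which lies in the compact set $f(X)$. Uniqueness and compactness give continuity in $w$. A point $x\in X$ belongs to $Z(w)$ exactly when $f(x)=z(w)$, and by monotonicity this is equivalent to $f(x)\le z(w)$. This proves (a).

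A point $z\in U$ equals $z(w)$ if and only if

$$
(w\odot e^z)^T(z'-z)\ge0\qquad\text{for all }z'\in U.\tag{4}
$$

This gives (b).

Part (c) is a form of the theorem of Arrow et al. (1953). Put $z^*=f(x^*)$. For $t>0$, let $z^t\in f(X)$ minimize $\sum_le^{t(z_l-z_l^*)}$ over $U$. The minimum is at most $p$, so $z_l^t\le z_l^*+(\log p)/t$ for all $l$. Since $x^*$ is efficient and $f(X)$ is compact, $z^t\to z^*$ as $t\to\infty$.

The gradient $u^t$ of this function at $z^t$ is positive and satisfies $(u^t)^T(z'-z^t)\ge0$ on $U$. By (4), $z^t=z(w)$ for $w\propto u^t\odot e^{-z^t}$. ∎

### A.2. Proof of Lemma 2

Put $z^*=f(x^*)$. By compactness, it suffices to show that $\operatorname{dist}(x^*,\Gamma(z^k))\to0$ whenever $x^k\in X$, $x^k\to\bar x$ and $z^k=f(x^k)\to z^*$. Note that $f(\bar x)=z^*$.

If some objective is strictly convex, then $\bar x=x^*$, since otherwise their midpoint would dominate $x^*$. As $x^k\in\Gamma(z^k)$, the claim follows.

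Otherwise, write

$$
\Gamma(z^k)=\{x:c_i(x)\le b_i^k\text{ for all }i\},\qquad\Gamma(z^*)=\{x:c_i(x)\le b_i\text{ for all }i\},
$$

with finitely many weakly analytic convex functions $c_i$ and $b^k\to b$. Take $x^\circ\in\operatorname{ri}\Gamma(z^*)$ and set $v=x^\circ-\bar x$. We check each constraint at $x^k+v$.

If $c_i(x^\circ)<b_i$, then $c_i(x^k+v)\le b_i^k$ for large $k$, by continuity.

If $c_i(x^\circ)=b_i$, then $c_i$ attains its maximum over $\Gamma(z^*)$ at a relative interior point, so it is constant on $\Gamma(z^*)$. By weak analyticity it is constant on $\bar x+\mathbb Rv$. A finite convex function that is constant on a line is constant on every parallel line (Rockafellar 1970, Corollary 8.6.1). Thus $c_i(x^k+v)=c_i(x^k)\le b_i^k$.

So $x^k+v\in\Gamma(z^k)$ for large $k$, and $x^k+v\to x^\circ$. The claim follows because $x^\circ$ can be taken arbitrarily close to $x^*$. ∎

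### A.3. Proof of Lemma 3

The set $\{(y,t,\theta):t<\tilde l(y,\theta)\}$ is defined by a first-order formula from the set in Assumption 2, so it is definable. A definable family of sets has finite Vapnik–Chervonenkis index (Laskowski 1992). Hence $\{\tilde l(\cdot,\theta):\theta\in\Theta\}$ is a VC-subgraph class of some index $V$.

The class is pointwise measurable and has envelope $F(y)=B^2+2B\|y\|$. For such a class, $\mathbb E\Delta_N\le c\sqrt{V\,\mathbb EF(y)^2/N}$ with a universal constant $c$ (van der Vaart and Wellner 1996, Theorems 2.6.7 and 2.14.1). ∎

### A.4. Proof of Lemma 4

Choose $0<\mu\le\Lambda$ and $G$ such that, on the projection of $Q$ to the $l$th block,

$$
\mu I\preceq\nabla^2\psi_l\preceq\Lambda I\qquad\text{and}\qquad\|\nabla\psi_l\|\le G
$$

for every $l$. Put $q=q(w)$, $q'=q(w')$, $d=q'-q$ and $D=\max_l\|d_l\|$. We may assume $D>0$.

*Step 1: a cone of common test directions.* Write $Q=\{r:a_i^Tr\le b_i\text{ for all }i\}$. Let $\mathcal T$ be the cone of vectors $\xi$ with $a_i^T\xi\le0$ for the constraints active at $q$, and $a_i^T\xi\ge0$ for those active at $q'$. Then $d\in\mathcal T$. For $\xi\in\mathcal T$, the direction $\xi$ is feasible at $q$ and $-\xi$ is feasible at $q'$. So

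$$
\sum_lw_l\nabla\psi_l(q_l)^T\xi_l\ \ge\ 0\ \ge\ \sum_lw'_l\nabla\psi_l(q'_l)^T\xi_l.\tag{5}
$$

Only finitely many cones $\mathcal T$ can occur. Hoffman's bound therefore gives $H\ge1$, depending only on $Q$, such that for every $J\subseteq[p]$ some $\xi\in\mathcal T$ satisfies

$$
\xi_l=0\ \text{ for }l\notin J,\qquad\|\xi-d\|\le H\max_{l\notin J}\|d_l\|.\tag{6}
$$

The system defining $\xi$ is homogeneous and hence feasible. An empty maximum is read as zero.

*Step 2: a gap between scales.* Let $\kappa=\mu/(2\Lambda H)\le1/2$. The $p$ intervals $(\kappa^{s+1}D,\kappa^sD]$, $s\in[p]$, are disjoint and do not contain $D$. One of them therefore contains none of the numbers $\|d_l\|$. Call it $(\kappa\tau,\tau]$, so that $\kappa^pD\le\tau<D$.

Let $J=\{l:\|d_l\|>\tau\}$, which is nonempty, and take $\xi$ from (6). Then $\|\xi-d\|\le H\kappa\tau=\mu\tau/(2\Lambda)$. For each $l\in J$, we get $\|\xi_l\|\le2D$ and

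$$
\big(\nabla\psi_l(q'_l)-\nabla\psi_l(q_l)\big)^T\xi_l\ \ge\ \mu\|d_l\|^2-\Lambda\|d_l\|\frac{\mu\tau}{2\Lambda}\ \ge\ \frac{\mu\tau^2}{2}.\tag{7}
$$

*Step 3: normalization within $J$.* Let $j\in J$ maximize $w_l$ over $J$. For $l\in J$, put $\beta_l=w_l/w_j$ and $\beta'_l=w'_l/w'_j$. Then $\beta_j=1$ and $|\beta_l-\beta'_l|\le\rho(w,w')$.

Only indices in $J$ contribute to (5). Divide its two inequalities by $w_j$ and $w'_j$ respectively, and combine them with (7):

$$
\begin{aligned}
\frac{\mu\tau^2}{2}&\le\sum_{l\in J}\beta_l\big(\nabla\psi_l(q'_l)-\nabla\psi_l(q_l)\big)^T\xi_l\\
&\le\sum_{l\in J}(\beta_l-\beta'_l)\nabla\psi_l(q'_l)^T\xi_l\ \le\ 2pGD\,\rho(w,w').
\end{aligned}
$$

Since $\tau\ge\kappa^pD$, this yields $D\le4pG\mu^{-1}\kappa^{-2p}\rho(w,w')$. Finally, $\|d\|\le\sqrt p\,D$. ∎
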